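# A $2^{O(d)}$ Fourier Sparsity Bound for DNF with Small Overlaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansour proved that a DNF with terms of size at most $d$ can be approximated, with mean squared error $\varepsilon$, using $d^{O(d\log 1/\varepsilon)}$ Fourier coefficients. We strengthen this theorem by taking into account how much the terms overlap. If any two terms share at most $r$ literals, then $2^{O(d\log 1/\varepsilon)}\,d^{O((r/d)^c\, d/\varepsilon)}$ coefficients suffice, where $c>0$ is an absolute constant.

For constant $\varepsilon$ this is $d^{o(d)}$ whenever $r=o(d)$, and it is the optimal $2^{O(d)}$ once $r\le d/\mathrm{polylog}\,d$. In particular, Mansour's conjecture holds at constant error for every $s$-term DNF whose terms pairwise share at most $\log s/(\log\log s)^{O(1)}$ literals, however often each variable occurs. The worst-case bound over all DNF is not improved.

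## 1 INTRODUCTION

How many Fourier coefficients are needed to approximate a DNF under the uniform distribution? Mansour [Man95] showed that $d^{O(d\log 1/\varepsilon)}$ suffice for terms of size at most $d$. For $s$ terms and constant error this gives $s^{O(\log\log s)}$. He conjectured [Man94] that the right bound is $s^{O(\log 1/\varepsilon)}$, whose counterpart for term size is $2^{O(d\log 1/\varepsilon)}$.

The question came from learning, since a sparse approximation can be found with membership queries [KM93]. The learning problems have since been solved by other means. Jackson [Jac97] learned DNF with queries in polynomial time, and Gheorghiu [Ghe26] recently did so agnostically for constant error. The conjecture itself is open. For general DNF at constant error, the bound of [Man95] is still the best known (see [Ghe26, Section 1.2]). The same extra logarithm appears in the Fourier entropy bounds of [KKL+20].

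Progress has been made on restricted formulas. Klivans, Lee and Wan [KLW10] proved the conjecture for random DNF and for DNF of constant read, where the *read* is the largest number of terms containing one variable. Lecomte and Tan [LT21] obtained $s^{O(\log\log k)}$ coefficients for read $k$. In 2026, Wu and Peng, and also Gajulapalli and Saraogi, obtained polynomial sparsity for read up to $s^{O(1/\log\log s)}$ (see the account in [Ghe26, Section 1.4]). Entropy bounds for formulas of bounded read appear in [Shm26], and for unambiguous formulas in [PS26].

We prove a bound that holds for every DNF and depends on the overlap between terms instead of the read. For overlap $r$, the logarithm of the number of coefficients is
$$O\Big(d\log\tfrac1\varepsilon+d\log d\cdot\min\Big\{\log\tfrac1\varepsilon,\ \tfrac{(r/d)^c}{\varepsilon}\Big\}\Big).$$
At $r=d$ this is the theorem of [Man95]. At $r\le d(\varepsilon/\log d)^{1/c}$ it is the conjectured bound. Nothing is assumed about the number of terms, the signs of the literals, or the number of terms that an input satisfies. Each term may also carry $r$ further arbitrary literals.

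The formulas covered include those built on a Nisan–Wigderson design [NW94] with such intersections, and their read can be $s^{1-o(1)}$. To our knowledge, nothing better than [Man95] was known for this class. It neither contains nor is contained in the class of formulas of small read.

We fall short of the full conjecture in two ways. We gain nothing asymptotically when $r$ is a constant fraction of $d$, and nothing when $\varepsilon\le(r/d)^c$. On the other hand, our range of $r$ is within a polylogarithmic factor of the point where any further extension would improve the bound for all DNF.

As in [LT21], we aim to show that the sets carrying the Fourier weight are essentially covered by a few terms. We split each derivative of the DNF into pieces, one for each term. A piece is supported on a subcube, so nearly all of its Fourier weight is on sets containing many variables of that term. A similar observation is used for bounded read in [Shm26]. The difficulty is that a variable may lie in $2^{\Theta(d)}$ terms, and the small exceptional parts of so many pieces can add up to something large.

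The new step avoids summing these parts directly. We pass from a test on the input to a test on the Fourier set through $O(\log d)$ intermediate tests. Each of them looks at the Fourier set on a random set of variables, and at the input outside that set. Consecutive tests commute, and at every stage few enough terms pass the test for the errors to be summed.

Section 2 fixes notation. Section 3 states the theorem and derives it from a covering lemma. Section 4 gives three estimates for random restrictions, and Section 5 uses them to prove the covering lemma. Appendix A discusses tightness and gives an example of large read.

## 2 NOTATION

### 2.1 FOURIER TRANSFORM

Functions are real valued on $\{0,1\}^n$, with $\langle f,g\rangle=E[fg]$ and $\|f\|^2=E[f^2]$ under the uniform distribution. For $S\subseteq[n]$ let $\chi_S(x)=(-1)^{\sum_{v\in S}x_v}$ and $\hat f(S)=\langle f,\chi_S\rangle$. A function is *$M$-sparse* if at most $M$ of its coefficients are nonzero. We say that $g$ *$\varepsilon$-approximates* $f$ if $\|f-g\|^2\le\varepsilon$.

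A DNF takes values in $\{0,1\}$. Passing to $\pm1$ values multiplies the error by four and adds at most one coefficient. Logarithms are to base two.

### 2.2 SEPARATED FORMULAS

A term is a set of literals on distinct variables, and $\mathrm{var}(T)$ is the set of its variables.

**Definition 1** *A DNF $T_1\vee\dots\vee T_s$ is $r$-separated if there are subsets $C_i\subseteq T_i$, called cores, such that $|T_i\setminus C_i|\le r$ for every $i$, and any two cores are either equal or have at most $r$ literals in common.*

If any two terms share at most $r$ literals, we may take $C_i=T_i$. Every DNF with terms of size at most $d$ is $d$-separated. Deleting terms preserves $r$-separation.

If $T_i$ is the first term satisfied by $x$, we write $\mathrm{core}(x)=C_i$. If $x$ satisfies no term, it has no core.

### 2.3 RANDOM RESTRICTION

For $A\subseteq[n]$ and $x\in\{0,1\}^n$, the restriction $\rho(A,x)$ leaves the variables of $A$ *live* and fixes the others as in $x$. A set is *$p$-random* if it contains each variable independently with probability $p$. If $A$ is $p$-random and $x$ is uniform and independent of $A$, then $\rho=\rho(A,x)$ is a *random restriction with parameter $p$*. Given $\rho$, the point $x$ is uniform among the points consistent with $\rho$.

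### 2.4 TESTS

We use two kinds of orthogonal projections on the space of functions.

- A *point test* multiplies a function by the indicator of a condition on $x$.
- A *Fourier test* keeps the coefficients whose set $S$ satisfies a condition, and sets the others to zero.

Two tests of the same kind commute. A point test that ignores the variables of $A$ commutes with a Fourier test that depends only on $S\cap A$, because they act on different tensor factors. If $P$ and $Q$ are commuting orthogonal projections, then $PQ$ is an orthogonal projection and
$$\|\varphi-PQ\varphi\|^2\le\|\varphi-P\varphi\|^2+\|\varphi-Q\varphi\|^2.\tag{1}$$

## 3 THE MAIN RESULTS

Throughout, $c=1/16800$. We have not tried to optimize this constant. All constants hidden in $O(\cdot)$ are absolute.

**Theorem 3.1** *Let $f$ be given by an $r$-separated DNF with terms of size at most $d$, where $d\ge2$ and $1\le r\le d$. For every $0<\varepsilon\le1/2$, some $M$-sparse function $\varepsilon$-approximates $f$, where*
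$$\log M=O\Big(d\log\tfrac1\varepsilon+d\log d\cdot\min\Big\{\log\tfrac1\varepsilon,\ \tfrac{(r/d)^c}{\varepsilon}\Big\}\Big).$$

The proof uses two lemmas. The first collects the two estimates of [Man95]. They are stated there for $\pm1$ values, and those statements imply the following ones.

**Lemma 3.2 ([Man95])** *If $f$ is a DNF with terms of size at most $d$, then for $0<\varepsilon\le 1/2$ and $q\ge0$,*
$$\sum_{|S|>20d\log(4/\varepsilon)}\hat f(S)^2\le\frac\varepsilon2\qquad\text{and}\qquad\sum_{|S|\le q}|\hat f(S)|\le4(20d)^q.$$

The second estimate pays a factor of $20d$ for every element of $S$. The covering lemma below, proved in Section 5, lets us pay it for only a small number of the elements.

**Lemma 3.3** *There is an absolute constant $\delta_0>0$ with the following property. Let $f$ be as in Theorem 3.1. Suppose that $\delta=(r/d)^c\le\delta_0$ and $1\le D\le d/\delta$. Then there is a collection $\mathcal W$ of at most $2^{306D}$ sets of variables, each of size at most $32D$, such that*
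$$\sum_{|S|\le D}\hat f(S)^2\min_{W\in\mathcal W}|S\setminus W|=O(\delta d).$$

**Proof of Theorem 3.1:** Put $D=20d\log(4/\varepsilon)$ and $\delta=(r/d)^c$. Given a collection $\mathcal W$ and a number $q$, let
$$\mathcal G=\{S:\ |S\setminus W|\le q\text{ for some }W\in\mathcal W\}.$$
We want the sets outside $\mathcal G$ to have total Fourier weight at most $3\varepsilon/4$. There are two ways to achieve this.

- By Lemma 3.2, we can always take $\mathcal W=\{\emptyset\}$ and $q=D$.
- If Lemma 3.3 applies, we can take its collection and $q=O(\delta d/\varepsilon)$. The sets larger than $D$ have weight at most $\varepsilon/2$. By Markov's inequality, the remaining sets outside $\mathcal G$ have weight at most $\varepsilon/4$.

If Lemma 3.3 does not apply, then $\delta>\delta_0$ or $\delta>1/(20\log(4/\varepsilon))$. In both cases $\delta/\varepsilon=\Omega(\log1/\varepsilon)$. So we can always arrange that
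$$q=O\big(d\min\{\log(1/\varepsilon),\ \delta/\varepsilon\}\big).$$

Fix $W\in\mathcal W$, and let $f_z$ be $f$ with the variables of $W$ set to $z$. For $S_1\subseteq W$ and $S_2$ disjoint from $W$,
$$|\hat f(S_1\cup S_2)|=\big|E_z[\chi_{S_1}(z)\hat f_z(S_2)]\big|\le E_z|\hat f_z(S_2)|.$$
Each $f_z$ is a DNF with terms of size at most $d$. Hence Lemma 3.2 gives
$$\sum_{S\in\mathcal G}|\hat f(S)|\le L,\qquad\text{where }L=2^{306D}\cdot2^{32D}\cdot4(20d)^q.$$

As in [KM93, Man95], let $g$ keep the coefficients of $f$ in $\mathcal G$ that have absolute value at least $\varepsilon/4L$. There are at most $4L^2/\varepsilon$ of them. The other coefficients in $\mathcal G$ have weight at most $(\varepsilon/4L)L=\varepsilon/4$. Thus $g$ $\varepsilon$-approximates $f$, and the logarithm of its sparsity is $O(D+q\log d)$. $\square$

**Corollary 3.4** *Let $f$ and $\varepsilon$ be as in Theorem 3.1. If $r\le d(\varepsilon/\log d)^{1/c}$, then $2^{O(d\log1/\varepsilon)}$ coefficients suffice. If $\varepsilon$ is constant and $r=o(d)$, then $d^{o(d)}$ coefficients suffice.*

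The next corollary is the conjecture of [Man94] for separated formulas. It places no bound on the size of the terms.

**Corollary 3.5** *Let $f$ be given by an $r$-separated DNF with $s\ge4$ terms. Suppose that $0<\varepsilon\le1/2$ and*
$$1\le r\le(\varepsilon/\log\log s)^{1/c}\log s.$$
*Then some $s^{O(\log1/\varepsilon)}$-sparse function $\varepsilon$-approximates $f$.*

**Proof:** The hypothesis implies $\varepsilon\ge1/s$. Delete the terms of size more than $d=\lceil\log(4s/\varepsilon)\rceil=\Theta(\log s)$. This changes $f$ on at most an $\varepsilon/4$ fraction of the inputs. Since $(r/d)^c=O(\varepsilon/\log d)$, Theorem 3.1 gives an $\varepsilon/4$-approximation of the remaining formula with $2^{O(d\log1/\varepsilon)}$ coefficients. The triangle inequality completes the proof. $\square$

For these formulas and constant $\varepsilon$, the query algorithm of [KM93], which is the one analyzed in [Man95], therefore finds a sparse $O(\varepsilon)$-approximation in time polynomial in $n$ and $s$.

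## 4 CORES UNDER A RANDOM RESTRICTION

Fix an $r$-separated DNF and an integer $\ell\ge r$. Let $\mathcal C_\ell$ be the set of distinct cores $C$ with $\ell\le|C|<2\ell$. A term with such a core has at most $3\ell$ literals.

For a restriction $\rho$, let $\mu_\rho(C)$ be the probability that $\mathrm{core}(x)=C$ when $x$ is uniform among the points consistent with $\rho$. Given a parameter $p$, put $m=p\ell$. We call $C\in\mathcal C_\ell$ *heavy* for $\rho$ if
$$\mu_\rho(C)\ge2^{-18m}.$$
At most $2^{18m}$ cores are heavy for any one restriction.

The first lemma says that the other cores can be ignored. Its proof is the argument of Lovett, Wu and Zhang [LWZ20], which uses an encoding in the style of Razborov's proof of the switching lemma. We include it because we need the dependence on $p$.

**Lemma 4.1** *Let $0<p\le1/2$ or $p=1$. For a $p$-random $A$ and an independent uniform $x$,*
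$$\Pr\big[\mathrm{core}(x)\in\mathcal C_\ell\text{ and }\mathrm{core}(x)\text{ is not heavy for }\rho(A,x)\big]\le2^{-m}.$$

**Proof:** First let $p\le1/2$. Call an index $i$ *useful* for $\rho$ if $C_i\in\mathcal C_\ell$ and $T_i$ is the first satisfied term of some point $x$ consistent with $\rho$.

Map a useful pair $(\rho,i)$ to $(\rho',J)$ as follows. The restriction $\rho'$ extends $\rho$ by setting the live variables of $T_i$ so as to satisfy $T_i$. The set $J$ lists the positions of these variables within $T_i$. The point $x$ is consistent with $\rho'$, so $T_i$ is the first term all of whose literals are set true by $\rho'$. Hence $(\rho',J)$ determines $(\rho,i)$.

Also $\Pr[\rho]=\Pr[\rho']\,(2p/(1-p))^{|J|}$. Summing over $\rho'$ and $J$ bounds the expected number of useful indices, and gives
$$\sum_{C\in\mathcal C_\ell}\Pr[\mu_\rho(C)>0]\le\Big(\frac{1+p}{1-p}\Big)^{3\ell}\le9^{3m}\le2^{10m}.\tag{2}$$
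The middle inequality uses the convexity of $\log\frac{1+p}{1-p}$ on $[0,1/2]$. The probability in the lemma is the expected sum of $\mu_\rho(C)$ over the cores of $\mathcal C_\ell$ that are not heavy. By (2), it is at most $2^{10m}2^{-18m}$.

Now let $p=1$, so that $m=\ell$ and nothing is fixed. Let $I_C$ be the indicator of $\mathrm{core}(x)=C$, and let $\mu(C)=E[I_C]$. For an auxiliary restriction $\rho$ with parameter $1/2$, we have $E[\mu_\rho(C)]=\mu(C)$ and
$$E[\mu_\rho(C)^2]=\sum_S2^{-|S|}\hat I_C(S)^2\le\big(E[I_C^{3/2}]\big)^{4/3}=\mu(C)^{4/3}.$$
The inequality is hypercontractivity from $L_{3/2}$ to $L_2$ [OD14, Chapter 9]. Cauchy–Schwarz now gives $\mu(C)^{2/3}\le\Pr[\mu_\rho(C)>0]$. By (2), $\sum_{C\in\mathcal C_\ell}\mu(C)^{2/3}\le2^{5\ell}$. So the cores with $\mu(C)<2^{-18\ell}$ have total probability at most $2^{-6\ell}2^{5\ell}=2^{-\ell}$. $\square$

Two cores may share $r$ literals, which can be far more than the number of their live variables. The next lemma shows that heavy cores are nevertheless told apart by a few live literals.

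**Lemma 4.2** *Let $\rho$ be a random restriction with parameter $0<p\le1$, and let $j\ge1$ be an integer. The probability that two distinct heavy cores share $j$ literals on live variables is at most $2^{36m}(epr/j)^j$.*

**Proof:** Given $\rho$, draw $x$ and $x'$ independently and uniformly among the points consistent with it. Let $B$ be the event that $\mathrm{core}(x)$ and $\mathrm{core}(x')$ exist, are distinct, and share $j$ literals on live variables. If $\rho$ has a pair of heavy cores as in the statement, then $\Pr[B\mid\rho]\ge2^{-36m}$.

Condition instead on $x$ and $x'$. This determines the two cores. If they are distinct, they share at most $r$ literals, and $x$ and $x'$ agree on the variables of those literals. Under this conditioning the variables are still live independently of each other. A variable on which $x$ and $x'$ agree is live with probability $\frac{p/2}{1-p/2}\le p$. Therefore
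$$\Pr[B]\le\binom rjp^j\le(epr/j)^j.$$
Comparing the two estimates proves the lemma. $\square$

Finally, a function supported on a subcube has most of its Fourier weight on sets containing many of the variables that define the subcube.

**Lemma 4.3** *Let $C\in\mathcal C_\ell$, and let $\varphi$ vanish at every point that does not satisfy $C$. If $A$ is $p$-random, then*
$$E_A\sum_{S:\ |S\cap\mathrm{var}(C)\cap A|<m/4}\hat\varphi(S)^2\ \le\ e^{-m/16}\|\varphi\|^2.$$

**Proof:** We may assume $\varphi\ne0$. The function $\varphi$ is the indicator of $C$ times a function of the other variables. Hence $|\hat\varphi(S)|$ does not depend on $S\cap\mathrm{var}(C)$. If $S$ is drawn with probability $\hat\varphi(S)^2/\|\varphi\|^2$, then $|S\cap\mathrm{var}(C)\cap A|$ is binomial with parameters $|C|$ and $p/2$. Its mean is at least $m/2$, and the Chernoff bound applies. $\square$

## 5 COVERING THE FOURIER SETS

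We begin with the inequality that lets us exchange one test for another. Fix functions $\varphi_a$ and $\psi_a$, indexed by a finite set. For a family $P=(P_a)$ of orthogonal projections, which may be random, define
$$\mathrm{val}(P)=E\sum_a\langle\psi_a,P_a\varphi_a\rangle,\qquad \mathrm{load}(P)=E\sum_a\|P_a\psi_a\|^2,\qquad \mathrm{loss}(P)=E\sum_a\|\varphi_a-P_a\varphi_a\|^2.$$

**Lemma 5.1** *If $P_a$ always commutes with $Q_a$, for every $a$, then*
$$|\mathrm{val}(P)-\mathrm{val}(Q)|\le\sqrt{\mathrm{load}(P)\,\mathrm{loss}(Q)}+\sqrt{\mathrm{load}(Q)\,\mathrm{loss}(P)}.$$

**Proof:** Commutativity gives $P_a-Q_a=P_a(I-Q_a)-Q_a(I-P_a)$. Hence
$$\langle\psi_a,(P_a-Q_a)\varphi_a\rangle=\langle P_a\psi_a,(I-Q_a)\varphi_a\rangle-\langle Q_a\psi_a,(I-P_a)\varphi_a\rangle.$$
Sum over $a$, take expectations, and apply Cauchy–Schwarz to each of the two parts. $\square$

**Definition 2** *Let $\ell$ be a power of two. A core $C\in\mathcal C_\ell$ marks a set $S$ if $\Pr[\mathrm{core}(x)=C]\ge2^{-18\ell}$ and $|S\cap\mathrm{var}(C)|\ge\ell/4$.*

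The next lemma is the main step. It says that a sum of pieces, one for each core containing a variable $u$, has little weight on the small sets that none of these cores marks.

**Lemma 5.2** *Let $h\ge2^{14}$ and $\ell$ be powers of two, with $\ell\ge2^{20h}r$ and $D\le2^{h/200}\ell$. For each $C\in\mathcal C_\ell$ and $u\in\mathrm{var}(C)$, let $\varphi_{u,C}$ be a $\{0,1\}$-valued function that vanishes unless $\mathrm{core}(x)=C$. Put $\varphi_u=\sum_{C}\varphi_{u,C}$.*

*Let $\mathcal S_u$ consist of the sets of size at most $D$ that are marked by no $C\in\mathcal C_\ell$ with $u\in\mathrm{var}(C)$. Then*
$$\sum_u\sum_{S\in\mathcal S_u}\hat\varphi_u(S)^2=O(\ell\,2^{-h/30}).$$

**Proof:** Let $\psi_u$ be any functions such that the coefficients of $\psi_u$ are supported on $\mathcal S_u$ and $\sum_u\|\psi_u\|^2=1$. By duality, it suffices to show that
$$\sum_u\langle\psi_u,\varphi_u\rangle=O(\sqrt\ell\,2^{-h/60}).\tag{3}$$
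We apply Lemma 5.1 with indices $a=(u,C)$ and $\psi_{u,C}=\psi_u$.

*The tests.* Let $K=\log(\ell/h)$. For $0\le i\le K$, put $m_i=2^ih$ and $p_i=m_i/\ell$. Give each variable an independent uniform label in $[0,1]$, and let $A_i$ be the set of variables with label at most $p_i$. Then $A_i$ is $p_i$-random and
$$A_0\subseteq A_1\subseteq\dots\subseteq A_K=[n].$$
Heaviness for $\rho(A_i,x)$ always refers to the parameter $p_i$. For each index $(u,C)$, define the following tests.

- $Y_0$ is the point test that $\mathrm{core}(x)=C$.
- $Y_1$ is the point test that $C$ is heavy for $\rho(A_0,x)$, and that no other heavy core contains the variable $u$.
- $X_i$ is the point test that $C$ is heavy for $\rho(A_i,x)$, and that no two distinct heavy cores share $2^{i+1}$ literals on variables of $A_i$.
- $Z_i$ is the Fourier test that $|S\cap\mathrm{var}(C)\cap A_i|\ge m_i/4$.

The test $X_i$ ignores the values of the variables in $A_i$, so it commutes with $Z_0,\dots,Z_i$. Likewise $Y_1$ commutes with $Z_0$. Hence every member of the sequence
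$$Y_0,\ \ Y_1,\ \ X_0Z_0,\ \ X_1Z_0,\ \ X_1Z_1,\ \ X_2Z_1,\ \dots,\ \ X_KZ_{K-1},\ \ X_KZ_K\tag{4}$$
is a family of orthogonal projections, and consecutive members commute.

The value of $Y_0$ is the left side of (3). The value of $X_KZ_K$ is zero. Indeed, $X_K$ is either zero or the identity. In the latter case $\Pr[\mathrm{core}(x)=C]\ge2^{-18\ell}$, so $Z_K$ keeps only sets marked by $C$, and $Z_K\psi_u=0$.

Assign *level* $i$ to $X_iZ_i$ and $X_{i+1}Z_i$, and level $0$ to $Y_0$ and $Y_1$. We claim that every member $P$ of level $i$ satisfies
$$\mathrm{loss}(P)\le6\ell\,2^{-m_i/12}\qquad\text{and}\qquad\mathrm{load}(P)\le2^{m_i/40}.\tag{5}$$

*The losses.* At a point $x$, the function $\varphi_{u,C}$ can be nonzero only for $C=\mathrm{core}(x)$, and so for fewer than $2\ell$ indices. In particular $\sum_{u,C}\|\varphi_{u,C}\|^2\le2\ell$. Lemma 4.3 gives
$$\mathrm{loss}(Z_i)\le2\ell e^{-m_i/16}\le2\ell\,2^{-m_i/12}.$$

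Next, $ep_ir/2^{i+1}=ehr/(2\ell)\le2^{-19h}$. Lemmas 4.1 and 4.2 therefore give
$$\mathrm{loss}(X_i)\le2\ell\big(2^{-m_i}+2^{36m_i}2^{-38m_i}\big)\le4\ell\,2^{-m_i}.$$
By (1), the products in (4) satisfy the first bound in (5).

The loss of $Y_0$ is zero. For $Y_1$, suppose that $C=\mathrm{core}(x)$ is heavy for $\rho(A_0,x)$, and that $u\in\mathrm{var}(C)$ occurs in another heavy core. Both cores are satisfiable under the restriction. So either $u\in A_0$, or the two cores contain the same literal of $u$. There are thus at most $|\mathrm{var}(C)\cap A_0|+2^{18h}r$ such variables. Since $A_0$ is independent of $x$, the first summand has expectation at most $2h$. Using Lemma 4.1 for the case that $C$ is not heavy,
$$\mathrm{loss}(Y_1)\le2\ell\,2^{-h}+2h+2^{18h}r\le4\ell\,2^{-h}.$$

*The loads.* For given $u$ and $x$, at most one core passes $Y_0$ and at most one passes $Y_1$. So both loads are at most $1$.

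Now let $P=X_{i'}Z_i$ with $i'\in\{i,i+1\}$, and fix the random sets. For an assignment $z$ to the variables outside $A_{i'}$ and a set $R\subseteq A_{i'}$, consider the product of the indicator of $z$ with $\chi_R$. These products form an orthogonal basis, in which every $P_{u,C}$ is diagonal.

Put $j=2^{i+2}$. Suppose that $P_{u,C}$ keeps the basis function indexed by $(z,R)$. Then $C$ is heavy for the restriction given by $z$, and it has at least $m_i/4\ge j$ variables in $R\cap A_i$. Choose $j$ literals of $C$ on these variables. Since $j\ge2^{i'+1}$, the test $X_{i'}$ guarantees that no other heavy core contains all of them. So the number of cores that keep this basis function is at most $2^j\binom{|R\cap A_i|}{j}$.

This bound does not depend on $z$. By Parseval's identity,
$$\sum_C\|P_{u,C}\psi_u\|^2\le\sum_S\hat\psi_u(S)^2\;2^j\binom{|S\cap A_i|}{j}.$$
Only sets with $|S|\le D$ contribute. For each of them,
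$$E\Big[2^j\binom{|S\cap A_i|}{j}\Big]=(2p_i)^j\binom{|S|}{j}\le\Big(\frac{ehD}{2\ell}\Big)^j\le\big(2h\,2^{h/200}\big)^j\le2^{hj/160}=2^{m_i/40}.$$
The last inequality uses $2h\le2^{h/800}$, which holds for $h\ge2^{14}$. Summing over $u$ completes the proof of (5).

*Adding the steps.* Consider two consecutive members of (4), and let $i$ be the smaller of their levels. Both losses are at most $6\ell\,2^{-m_i/12}$, and both loads are at most $2^{2m_i/40}=2^{m_i/20}$. By Lemma 5.1, their values differ by at most $2\sqrt{6\ell}\,2^{-m_i/60}$. Each $i$ accounts for at most four steps, and $m_i=2^ih$. The sum of all the differences is therefore $O(\sqrt\ell\,2^{-h/60})$, which proves (3). $\square$

It remains to apply Lemma 5.2 to the derivatives of $f$, for each size of core, and to count the resulting covers.

**Proof of Lemma 3.3:** Let $h$ be the largest power of two with $2^{21h}r\le d$. We take $\delta_0$ small enough that $h$ exists and is at least $2^{14}$. Put $\eta=2^{-h/400}$. Since $2^{42h}>d/r$, we have $\eta\le\delta$, and hence $D\le d/\eta$.

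Call $\ell$ a *scale* if it is a power of two between $\eta d$ and $d$. Every scale satisfies
$$\ell\ge2^{20h}r\qquad\text{and}\qquad D/\ell\le\eta^{-2}=2^{h/200},$$
as Lemma 5.2 requires. Call a core *long* if it lies in $\mathcal C_\ell$ for some scale $\ell$. Any other core has fewer than $2\eta d$ literals.

For $|S|\le D$, let $W(S)$ be the union of $\mathrm{var}(C)$ over the long cores $C$ that mark $S$. Let $\mathcal W$ be the collection of these sets $W(S)$.

*The uncovered elements.* Let $x^u$ be $x$ with the variable $u$ flipped, and put
$$b_u(x)=f(x)\big(1-f(x^u)\big).$$
Then $f(x)-f(x^u)=b_u(x)-b_u(x^u)$. Hence $\hat f(S)=\hat b_u(S)$ whenever $u\in S$. Moreover, if $b_u(x)=1$, then $u$ occurs in the first term satisfied by $x$.

For a long core $C$ and $u\in\mathrm{var}(C)$, let $\varphi_{u,C}$ be $b_u$ times the indicator of $\mathrm{core}(x)=C$. Let $\varphi_u^\ell$ be the sum of these functions over $C\in\mathcal C_\ell$, and write
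$$b_u=b_u'+\sum_\ell\varphi_u^\ell.$$
The remainder $b'_u$ is $\{0,1\}$-valued. If $b'_u(x)=1$, then $u$ lies in the first satisfied term but outside its core, or else in a core that is not long. Therefore
$$\sum_u\|b'_u\|^2\le r+2\eta d\le3\eta d.$$

If $|S|\le D$ and $u\in S\setminus W(S)$, then $S$ belongs to the family $\mathcal S_u$ of Lemma 5.2 at every scale. The triangle inequality, applied to vectors indexed by such pairs $(u,S)$, gives
$$\Big(\sum_{|S|\le D}\hat f(S)^2\,|S\setminus W(S)|\Big)^{1/2}\le\sqrt{3\eta d}+\sum_\ell O\big(\sqrt\ell\,2^{-h/60}\big)=O\big(\sqrt{\eta d}\big).$$
Since $\eta\le\delta$, this is the required estimate.

*The size of a cover.* Fix $S$ with $|S|\le D$. Suppose that $t$ long cores mark it, with scales $\ell_1,\dots,\ell_t$. The $a$-th core has at least $\ell_a/4$ literals on variables of $S$. There are at most $2D$ literals on these variables, and two cores share at most $r$ of them.

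Let $k\le t$ satisfy $(k-1)r\le\eta d/8$. For each $a\le k$, the $a$-th core has at least $\ell_a/8$ literals on $S$ that belong to no earlier core. Hence
$$\ell_1+\dots+\ell_k\le16D.\tag{6}$$
In particular $k\le16\eta^{-2}<\eta d/(8r)$. This excludes the choice $k=\lfloor\eta d/(8r)\rfloor+1$, so $t$ is smaller than that number. Thus (6) holds with $k=t$, and $|W(S)|\le32D$.

*The number of covers.* At scale $\ell$, at most $2^{18\ell}$ cores can mark any set. Give each of them weight $2^{-19\ell}$, and give a set of cores the product of the weights of its members. The total weight of all sets of such cores is at most
$$\prod_\ell\big(1+2^{-19\ell}\big)^{2^{18\ell}}\le\exp\Big(\sum_\ell2^{-\ell}\Big)\le e.$$
By (6), the set of long cores marking any one $S$ has weight at least $2^{-304D}$. Therefore $|\mathcal W|\le e\,2^{304D}\le2^{306D}$. $\square$

## A TIGHTNESS AND AN EXAMPLE

We first check that the bound $2^{O(d\log1/\varepsilon)}$ in Corollary 3.4 cannot be lowered, even for disjoint terms. Lower bounds of this kind appear in [Man95, Appendix A] and [Ghe26, Appendix B]. We include the short calculation for completeness.

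**Theorem A.1** *Let $d\ge2$ and $t\ge1$ be integers, and let $f$ be a read-once DNF with $t2^d$ terms of size $d$. For $\varepsilon=4^{-t-1}$, every $\varepsilon$-approximation of $f$ has at least $4^{(d-1)t-1}$ nonzero coefficients.*

**Proof:** The function $1-f$ is a product over the terms, and $\|1-f\|^2=(1-2^{-d})^{t2^d}\ge4^{-t}$. Draw a set $S$ with probability proportional to the squared coefficient of $1-f$. It meets each term independently with probability $2^{-d}$. The number of terms met is binomial with integer mean $t$, so it is at least $t$ with probability at least $1/2$.

The sets meeting at least $t$ terms therefore carry weight at least $2\varepsilon$. Each of them has $\hat f(S)^2\le4^{-dt}$. An $\varepsilon$-approximation must use at least $\varepsilon4^{dt}$ of them. $\square$

Next consider the range of $r$. Every DNF with terms of size at most $r$ is $r$-separated. So a bound of $2^{O(d)}$ at constant error for $r=\omega(d/\log d)$ would give $r^{o(r)}$ coefficients for all DNF with terms of size $r$. Without progress on the general problem, only the power of $\log d$ in Corollary 3.4 can be improved.

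Finally, separated formulas can be far from the formulas of small read.

**Theorem A.2** *For every integer $b\ge5$ there is a DNF $f$ with $s=2^{b^2}$ terms of size $d=b^2+1$ such that:*

- *any two terms share fewer than $\sqrt d$ literals;*
- *$1/5\le\Pr[f=1]\le1/2$;*
- *every subformula that differs from $f$ on at most a $1/10$ fraction of the inputs has read at least $s^{1-1/b}/5$.*

**Proof:** Let $F$ be the field with $2^b$ elements, and choose distinct $a_1,\dots,a_d\in F$. Take variables $x_{i,y}$ for $i\le d$ and $y\in F$. For each polynomial $P$ over $F$ of degree less than $b$, take the term $\bigwedge_ix_{i,P(a_i)}$. Two distinct terms share at most $b-1$ literals.

Let $N$ be the number of satisfied terms, so that $E[N]=1/2$. For $j<b$, any $j$ literals of a term $T$ lie in exactly $s2^{-bj}$ terms. Since $2^b\ge d$,
$$\sum_{T'\ne T}2^{|T\cap T'|}\le s(1+2^{-b})^d\le es.$$
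Hence $E[N^2]\le1/2+e/4$, and
$$\tfrac15\le E[N]^2/E[N^2]\le\Pr[f=1]\le\tfrac12.$$

Every term contains one of the $2^b$ variables $x_{1,y}$. So a subformula of read $k$ has at most $k2^b$ terms, and accepts with probability at most $k2^{b-d}$. If it differs from $f$ on at most a $1/10$ fraction of the inputs, this probability is at least $1/10$. This gives $k\ge s^{1-1/b}/5$. $\square$

For fixed $\varepsilon$ and large $b$, Corollary 3.5 applies to this formula. It still applies after we negate any occurrences of variables, delete some of the terms (with $s$ kept as the upper bound on their number), and add up to $b$ arbitrary literals to each term.
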